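# Reinforcement Learning Explained via Channel Coding: The Cost of Best-Case and Worst-Case Scenarios

Claude

*Autonomous unpublished manuscript*

**Keywords:** Explainable Reinforcement Learning, Query Complexity, Channel Coding.

**Abstract:** A policy can be explained by its best-case, worst-case and most-probable scenarios. We determine how much simulation is needed to find such scenarios with a guarantee, for every family of transition laws and every scenario length. Viewing the environment as a noisy channel, we show that the cost is an iterate of its coding function, up to an arbitrarily small change in the credibility threshold and a factor polynomial in the length. One algorithm, which needs no training, attains this bound for all families. It follows that the cost passes from near-linear to exponential at a sharp threshold, and that in high dimension its exponent is the Shannon capacity of the environment.

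## 1 INTRODUCTION

Before relying on an agent trained by Reinforcement Learning (RL), a user wants to know how well and how badly things could plausibly go. Running the policy a few times does not settle this. A failure may require a long series of mildly unlucky transitions, each of them credible, whose joint probability is exponentially small.

Scenario-Explanation (SXp), introduced in (Saulières et al., 2023), shows the user a best-case, a worst-case and a most-probable credible scenario of length $k$. Saulières *et al.* prove that finding these scenarios is W[1]-hard. They therefore train the environment, as a second agent, to help or to harm the first. This works well in their experiments, and they leave performance guarantees open. Without a guarantee, a hostile environment that finds no failure may simply have been badly trained.

This paper asks what it costs to do as well as *every* credible hostile or favorable environment. An environment is credible at level $\alpha$ if, at each step, it multiplies probabilities by at most $1/\alpha$.

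The answer comes from communication. Suppose that one of $n$ messages is sent by choosing a transition law, and that the receiver sees only the next state. Let $M(n)/n$ be the best achievable probability of correct decoding. We prove that the cost of explanation is essentially $w_k$, where

$$w_0=1,\qquad w_{h+1}=M(w_h)/\alpha .$$

Each step multiplies the number of futures by $1/\alpha$, and noise merges those that can no longer be told apart. The formula has three main consequences.

- Let $\omega=\lim M(n)/n$. If $\alpha>\omega$, guaranteed explanations take time $O(k\log k)$. If $\alpha<\omega$, they cost $(\omega/\alpha)^{k+o(k)}$.
- For $n$ independently perturbed components of Shannon capacity $\kappa$ each, the cost is $\min\{\alpha^{-k},e^{n\kappa}\}\,e^{o(n)}$.
- If the transitions have rank $d$, then $O(d\alpha^{-2}k\log k)$ simulated steps suffice, for any policy and any number of states.

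We first prove the lower bounds and then give the algorithm. We next derive the consequences, before turning to related work and to the limits of the results.

## 2 THE COST OF SCENARIO-EXPLANATION

The state space $S$ is a standard Borel space with a σ-finite measure $ds$ (the counting measure if $S$ is countable). The action space $A$ is finite or countable, and all functions are assumed measurable. For a *pair* $z=(s,a)$, the next state has density $p(\cdot|z)$, called a *transition law*. The policy $\pi_h(a|s)$ may be stochastic and may depend on the step $h$. The next pair $z'=(s',a')$ thus has distribution

$$P_h(dz'|z)=p(s'|z)\,\pi_{h+1}(a'|s')\,ds'.$$

A *scenario* is a sequence $\sigma=(z_0,\dots,z_k)$ that starts from a given pair $z_0$ and whose steps have positive density. Its *quality* is

$$f(\sigma)=\sum_{h<k}r_h(z_h,z_{h+1}),\qquad r_h(z,z')\in\mathbb R\cup\{-\infty\}.$$

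We always maximize $f$. Taking for $r_h$ the reward, its opposite, or the log-probability of the step gives the best-case, worst-case and most-probable problems. The value $-\infty$ forbids a step.

**Definition 1.** Let $\alpha\in(0,1)$. An *$\alpha$-credible environment* $e$ extends each history $\tau=(z_0,\dots,z_h)$ according to a probability distribution

$$e_h(dz'|\tau)=\alpha^{-1}\varphi_h(\tau,z')\,P_h(dz'|z_h),\qquad 0\le\varphi_h\le1 .$$

We write $\Pr_e$ for the resulting distribution of scenarios.

Such an environment can force any event of probability at least $\alpha$ at each step. For example, the hostile and favorable Frozen Lake environments of (Saulières et al., 2023) are $1/3$-credible. Using events rather than single transitions keeps the definition meaningful when every individual transition is unlikely.

An algorithm accesses an instance through three kinds of call: it may *draw* from $P_h(\cdot|z)$, evaluate $p(s'|z)$, or evaluate $r_h(z,z')$. Its *cost* is its number of draws, plus the number of other pairs that it submits to a call or outputs.

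**Definition 2.** Let $\mathcal Q$ be a nonempty family of densities on $S$. An *$\alpha$-explainer for $\mathcal Q$* is an algorithm that, on every instance whose transition laws belong to $\mathcal Q$, returns a scenario $\sigma$ satisfying

$$\Pr(f(\sigma)\ge t)\ \ge\ \Pr\nolimits_e(f\ge t)-\tfrac14$$

for every $\alpha$-credible $e$ and every real $t$. The least worst-case cost of an $\alpha$-explainer is denoted $C_k(\mathcal Q,\alpha)$.

This includes the exact SXp problems. Saulières *et al.* use thresholds $\alpha_0,\beta_0$ relative to the most likely transition and action. If these are positive, $A$ is finite and every pair has at most $B$ next states, then each credible step has probability at least $\alpha=\alpha_0\beta_0/(B|A|)$. Once the other steps are forbidden, an $\alpha$-explainer returns an optimal credible scenario with probability at least $3/4$.

An event $E$ has true probability at least $\alpha^k\Pr_e(E)$, so $O(\alpha^{-k})$ independent runs of the policy always suffice. The following quantities determine how far this can be improved.

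**Definition 3.** A *code* of size $n$ consists of laws $q_1,\dots,q_n\in\mathcal Q$, called words, and a partition $D_1,\dots,D_n$ of $S$. Repeated words and empty parts are allowed. The *success* of word $i$ is $q_i(D_i)$. The *coding function* of $\mathcal Q$ is

$$M(n)=\sup_{\text{codes}}\ \sum_{i=1}^n q_i(D_i)=\sup_{q_1,\dots,q_n\in\mathcal Q}\int\max_i q_i(s)\,ds .$$

We set $M(0)=0$ and interpolate linearly between integers. For $\alpha\in(0,1]$, the *widths* are $w_0(\alpha)=1$ and $w_{h+1}(\alpha)=M(w_h(\alpha))/\alpha$.

The function $M$ is nondecreasing, and $M(1)=1$. Deleting the least successful word of a code shows that $M(n)/n$ is nonincreasing, and interpolation preserves this. Hence $M(x)\le x$ and, by induction,

$$1\le w_{h+1}(\alpha)/w_h(\alpha)\le1/\alpha .$$

**Theorem 1.** For every family $\mathcal Q$ and all $k\ge2$, $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$:

**(a)** if $3\alpha\le1$, then $\displaystyle C_k(\mathcal Q,\alpha)\ge\frac12\sum_{h=1}^{k}w_h(3\alpha)$;

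**(b)** if $(1+\varepsilon)\alpha\le1$, then $C_k(\mathcal Q,\alpha)\ge k^{-c}\,w_k\big((1+\varepsilon)\alpha\big)$, where $c=O\big(\varepsilon^{-1}\ln\frac{2}{\varepsilon\alpha}\big)$;

**(c)** $\displaystyle C_k(\mathcal Q,\alpha)\le O\Big(\frac{\ln k}{\varepsilon^3\alpha}\Big)\sum_{h=0}^{k-1}w_h\Big(\frac{\alpha}{1+\varepsilon}\Big)$.

All implied constants are absolute.

Parts (a) and (c) match up to a factor $O(\alpha^{-1}\ln k)$ and a constant rescaling of $\alpha$. Part (b) makes the rescaling arbitrarily small, which is what yields exact exponents. The three parts are proved in Propositions 2, 3 and 6.

### 2.1 Lower Bounds

In the hard instances, the action selects the transition law. The policy decodes the state it receives and transmits a new word.

**Definition 4.** A *diagram* of depth $H\le k$ has disjoint finite levels $U_0,\dots,U_H$, where $U_0$ consists of a root. For $h<H$, each node $u\in U_h$ has $m_u\ge1$ edges into $U_{h+1}$, possibly parallel, and the level carries a code $(q_u,D_u)_{u\in U_h}$.

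A *steering* is a walk from the root, specified as follows. At each node $u$ it either stops or follows a uniformly random edge of a prescribed set $J_u$ of edges of $u$, subject to

$$q_u(D_u)\,|J_u|/m_u\ \ge\ \alpha. \tag{1}$$

**Proposition 1.** Suppose that a diagram has $B$ distinct non-root nodes, called targets, and one steering for each target. If the average probability that a steering visits its target is at least $3/4$, then $C_k(\mathcal Q,\alpha)\ge B/2$.

*Proof.* Take the nodes as actions, with the root as the action of $z_0$. Set $p(\cdot|s,u)=q_u$, choosing $q_u\in\mathcal Q$ arbitrarily for $u\in U_H$. At step $h+1\le H$, the policy finds the node $u\in U_h$ with $s\in D_u$ and plays the endpoint of a uniformly random edge of $u$. After step $H$ it plays a fixed action.

A steering defines an environment. After action $u$, this environment conditions on the next state lying in $D_u$ and the edge lying in $J_u$. Once the steering stops, it follows $P_h$. It is $\alpha$-credible by (1), and until then its actions are distributed as the nodes of the steering.

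In instance $j$, let $r_h(z,z')$ be $1$ if the action of $z'$ is target $j$, and $0$ otherwise. In instance $0$, let $r_h=0$. Run an explainer on all these instances with the same randomness. Suppose that run $0$ never draws, submits or outputs a pair whose action is target $j$. Then run $j$ is identical to run $0$ and returns a scenario of quality $0$.

Let $\gamma_j$ be the probability that steering $j$ visits its target. By Definition 2 with $t=1$, run $0$ handles a pair whose action is target $j$ with probability at least $\gamma_j-1/4$. Its expected cost is therefore at least $\sum_j(\gamma_j-1/4)\ge B/2$. ∎

If the laws have no atoms, the policy in this proof can be made deterministic by splitting $D_u$ into $m_u$ parts of equal $q_u$-probability.

**Proposition 2.** If $3\alpha\le1$, then $C_k(\mathcal Q,\alpha)\ge\frac12\sum_{h=1}^k w_h(3\alpha)$.

*Proof.* Write $w_h=w_h(3\alpha)$ and $n_h=\lceil w_h\rceil$. Since $n_h<w_h+1\le2w_{h+1}$,

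$$M(n_h)/\alpha-n_h\ \ge\ 3w_{h+1}-n_h\ >\ w_{h+1}.$$

Some code of size $n_h$ therefore satisfies $\sum_u\lfloor q_u(D_u)/\alpha\rfloor\ge n_{h+1}$.

Use this code at level $h$. Distribute $n_{h+1}$ children among its nodes, giving at most $\lfloor q_u(D_u)/\alpha\rfloor$ to node $u$, with one edge per child. Give each childless node one arbitrary edge. Every single edge from a node to one of its children satisfies (1), so every node is visited with probability 1 by some steering. Apply Proposition 1 with all non-root nodes as targets. ∎

This construction gains nothing from a word whose success lies between $\alpha$ and $2\alpha$. The environment can then bias the next choice, but cannot dictate it. The next proof uses a second code, spread over time, to turn many small biases into reliable choices.

**Proposition 3.** If $(1+\varepsilon)\alpha\le1$, then $C_k(\mathcal Q,\alpha)\ge k^{-c}w_k((1+\varepsilon)\alpha)$, with $c=O\big(\varepsilon^{-1}\ln\frac2{\varepsilon\alpha}\big)$.

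*Proof.* Put $\theta=\varepsilon/5$, $w_h=w_h((1+5\theta)\alpha)$, $\rho_h=w_{h+1}/w_h$ and $\eta_h=(1+3\theta)\alpha\rho_h$. Then $M(w_h)/w_h=(1+5\theta)\alpha\rho_h\le1$, so $\alpha\le\alpha\rho_h\le\eta_h\le1$.

*Codes for single steps.* Let $n=\lfloor w_h\rfloor\ge w_h/2$. Since $M(n)/n\ge M(w_h)/w_h$, some code of size $n$ has average success at least $(1+4\theta)\alpha\rho_h\ge\eta_h+\theta\alpha$. Successes are at most 1, so at least $\theta\alpha n$ of its words have success at least $\eta_h$. We may delete words without reducing the success of the others, and a code of size 1 has success 1. Thus codes with all successes at least $\eta_h$ exist in every size up to

$$\max\{1,\ \theta\alpha w_h/2\}. \tag{2}$$

Every node will have $m=\lceil1/(\theta\alpha)\rceil$ edges, labelled by the symbols $1,\dots,m$. With the above codes, any set of $j_h=\lceil\alpha m/\eta_h\rceil\le m$ edges satisfies (1). Since $\alpha\rho_h\le1$ and $\theta\le1/5$,

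$$\frac{j_h}{m}\le\frac{1}{(1+3\theta)\rho_h}+\theta\alpha\le\frac1{\rho_h}\Big(\frac1{1+3\theta}+\theta\Big)\le\frac{e^{-\theta/2}}{\rho_h}. \tag{3}$$

*Blocks.* Set

$$T=\Big\lceil\frac2\theta\ln(4k)\Big\rceil,\qquad K=\lfloor k/T\rfloor,\qquad\Lambda=\frac{4}{\theta\alpha}\Big(\frac m\alpha\Big)^T .$$

For $1\le t\le K$, block $I_t$ consists of the steps $(t-1)T,\dots,tT-1$. It will convey one of $b_t$ messages, where

$$B_0=1,\qquad b_t=\Big\lceil\frac{w_{tT}}{\Lambda B_{t-1}}\Big\rceil,\qquad B_t=b_tB_{t-1}.$$

If $b_t\ge2$, then $B_{t-1}<w_{tT}/\Lambda$ and $B_t\le2w_{tT}/\Lambda$. By induction,

$$w_{tT}/\Lambda\le B_t\le\max\{1,\ 2w_{tT}/\Lambda\}. \tag{4}$$

The left inequality, applied to $t-1$, gives $b_t-1\le\prod_{h\in I_t}\rho_h$.

*Codes for blocks.* For each message $i\le b_t$, choose a box $J^i=\prod_{h\in I_t}J^i_h$, where the $J^i_h$ are independent uniform $j_h$-subsets of the symbols. Pick $i$ uniformly, and then pick a string uniformly in $J^i$. By (3), this string also lies in another box with probability at most

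$$(b_t-1)\prod_{h\in I_t}\frac{j_h}{m}\le e^{-\theta T/2}\le\frac1{4k}.$$

Fix boxes for which this bound holds. Decode a string as the first message whose box contains it, or as message 1 if there is none.

*The diagram.* The depth is $KT$. A node records the messages decoded in completed blocks. Within a block with $b_t\ge2$, it also records the symbols read so far in that block. These symbols are replaced by the decoded message when the block ends. Within a block with $b_t=1$, no symbols are recorded.

We check that each level $h\in I_t$ has size at most (2). If $b_t=1$, its size is $B_{t-1}\le\max\{1,2w_h/\Lambda\}$, which suffices because $\Lambda\ge4/(\theta\alpha)$. If $b_t\ge2$, its size is at most

$$m^TB_{t-1}\le m^Tw_{tT}/\Lambda\le(m/\alpha)^Tw_h/\Lambda=\theta\alpha w_h/4 .$$

The required codes therefore exist.

*The targets.* These are the $B_K$ nodes $(i_1,\dots,i_K)$ of the last level. The steering for such a node uses the edges labelled by $J^{i_t}_h$ at each step $h\in I_t$. Averaged over targets, the probability of any decoding error is at most $K/(4k)\le1/4$. Proposition 1 and (4) give

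$$C_k(\mathcal Q,\alpha)\ge B_K/2\ge\alpha^Tw_k/(2\Lambda).$$

This also holds when $K=0$, since the cost is at least 1. Finally, $2\Lambda/\alpha^T=8(m/\alpha^2)^T/(\theta\alpha)\le k^c$ for $c$ as stated. ∎

### 2.2 Decode-and-Merge

The algorithm builds a graph with levels $Z_0,\dots,Z_k$. Each vertex carries a pair, and different vertices may carry the same pair. Given $\delta\in(0,1)$, set

$$\theta=\frac\varepsilon8,\qquad\lambda=\frac{1+4\theta}\alpha,\qquad\ell=\Big\lceil\frac1{\theta^2}\ln\frac{4k}\delta\Big\rceil,\qquad L=\Big\lceil\frac{4\ell}\theta\Big\rceil .$$

**Definition 5.** *Decode-and-Merge* starts with $L$ copies of $z_0$ as $Z_0$. For $h=0,\dots,k-1$, it performs the following steps.

1. **Shuffle.** Order $Z_h$ uniformly at random and deal it into $L$ groups, sending position $i$ to group $i\bmod L$.
2. **Branch.** Each vertex $z$ independently draws a Poisson($\lambda$) number of candidates $z'=(s',a')$ from $P_h(\cdot|z)$.
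3. **Decode.** Keep a candidate if and only if its parent $z$ is the first member $y$ of its group to maximize $p(s'|y)$. The kept candidates form $Z_{h+1}$.
4. **Merge.** For each kept candidate $z'$, with parent $z$, choose $u$ uniformly in $(0,1)$. Add an edge $y\to z'$ from every member $y$ of the group such that $p(s'|y)>u\,p(s'|z)$.

It returns a path from $Z_0$ to $Z_k$ of maximum quality, found by dynamic programming. If $Z_k$ is empty, it returns an ordinary run of the policy.

The construction uses neither $f$ nor $\mathcal Q$, so one graph serves for all three kinds of scenario. Every path from $Z_0$ to $Z_k$ is almost surely a scenario.

Condition on the past and on the shuffle. The groups then act independently. For a group $\Gamma$, let $g_\Gamma(s')=\max_{y\in\Gamma}p(s'|y)$. Thinning and superposition of Poisson processes (Kingman, 1993) give two facts.

**(F1)** The candidates kept by $\Gamma$ form a Poisson process of intensity $\lambda g_\Gamma(s')\pi_{h+1}(a'|s')\,ds'$. Indeed, exactly one parent is accepted at each $s'$, and its density there is $g_\Gamma(s')$.

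**(F2)** The successors of any $y\in\Gamma$ form a Poisson process of intensity $\lambda P_h(\cdot|y)$. Indeed, step 4 thins the process in (F1) with probability $p(s'|y)/g_\Gamma(s')$.

Thus every vertex receives an exact sample of its own successors, although these are shared within its group.

**Proposition 4.** Suppose that the transition laws belong to $\mathcal Q$, and let $v_h=w_h(\alpha/(1+\varepsilon))$. With probability at least $1-\delta/2$, for all $h$ we have $|Z_h|\le Lv_h$ and step $h$ makes at most $2Lv_h/\alpha$ draws. In that case, counting each call or arithmetic operation as one unit, the running time is $O(L\alpha^{-1}\sum_{h<k}v_h^2)$.

*Proof.* We have $|Z_0|=Lv_0$. Suppose that $|Z_h|\le Lv_h$. Group sizes differ by at most one and $M$ is linear between integers, so $\sum_\Gamma M(|\Gamma|)=L\,M(|Z_h|/L)$. By (F1), $|Z_{h+1}|$ is Poisson with mean at most $\lambda LM(v_h)$. The number of draws is Poisson with mean at most $\lambda Lv_h$.

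Both bounds on the means are at least $L\ge3\ell$. By the Chernoff bound, each is exceeded by a factor $1+\theta$ with probability at most $e^{-\theta^2\ell}\le\delta/(4k)$. Since $(1+\theta)\lambda\le(1+\varepsilon)/\alpha$, the first claim follows by induction and a union bound. Each candidate at step $h$ requires at most $\lceil v_h\rceil$ density evaluations and receives at most that many edges. ∎

The central property is that this small graph reproduces the behavior of any credible environment, without knowing which one is intended.

**Proposition 5.** For every $\alpha$-credible environment $e$ and every measurable set $E$ of scenarios, the graph contains a path in $E$ with probability at least $(1-\delta/2)\Pr_e(E)$.

*Proof.* For the analysis only, we try to mark $\ell$ distinct vertices at each level. Each marked vertex is given a history, which is a path leading to it from $Z_0$. We begin with any $\ell$ vertices of $Z_0$.

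Suppose that level $h$ has been marked, with histories $\tau_1,\dots,\tau_\ell$, and condition on everything so far. After the shuffle, call a marked vertex *active* if it is the first marked vertex of its group. If vertex $i$ is active, select each of its successors $z'$ independently with probability $\varphi_h(\tau_i,z')$. Let $N_i$ be the number selected, with $N_i=0$ for inactive vertices, and let $N=\sum_iN_i$. If $N\ge\ell$, mark a uniformly random $\ell$-subset of the selected vertices and extend the corresponding histories. Otherwise the marking fails.

Active vertices lie in different groups. By (F2), given the shuffle, their selected successors form independent Poisson processes of intensities $\lambda\alpha\,e_h(\cdot|\tau_i)$, on disjoint sets of vertices. Consequently:

- each active $N_i$ is Poisson($1+4\theta$), whatever the history $\tau_i$;
- given the shuffle and the counts, the successors selected from $i$ are independent with law $e_h(\cdot|\tau_i)$.

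*The marking rarely fails.* Let $n=|Z_h|$. If $n\le L$, all marked vertices are active. Otherwise reveal their positions in the shuffle one at a time. A group that already holds a marked vertex has fewer than $n/L$ free positions. The next marked vertex therefore falls into such a group with conditional probability at most

$$\frac{\ell\,n/L}{n-\ell}\le\frac{2\ell}L\le\frac\theta2 .$$

The number of inactive marked vertices is thus stochastically dominated by Binomial($\ell,\theta/2$). It exceeds $\theta\ell$ with probability at most $e^{-\theta\ell/6}\le e^{-\theta^2\ell}$.

If it does not, $N$ is Poisson with mean at least $(1-\theta)(1+4\theta)\ell\ge(1+2\theta)\ell$. Then $N<\ell$ has probability at most $e^{-2\theta^2\ell/(1+2\theta)}\le e^{-\theta^2\ell}$. Whatever the past, we obtain

$$\Pr(N\ge\ell)\ge1-\delta/(2k). \tag{5}$$

*The marking favors no history.* The shuffle is uniform and the Poisson means are equal, so $(N_1,\dots,N_\ell)$ is exchangeable. The expected fraction of new marks that descend from $i$, counted as zero on failure, is therefore

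$$\mathbb E\Big[\mathbf 1_{N\ge\ell}\,\frac{N_i}N\Big]=\frac{\Pr(N\ge\ell)}\ell . \tag{6}$$

Now remove the conditioning. For a set $F$ of histories, let $\nu_h(F)$ be the expected fraction of the marked histories at level $h$ that lie in $F$, counted as zero if the marking has failed. By (5), (6) and the law of the selected successors,

$$\nu_{h+1}(d\tau,dz')\ \ge\ \Big(1-\frac\delta{2k}\Big)\,\nu_h(d\tau)\,e_h(dz'|\tau).$$

Since $\nu_0$ is the point mass at $z_0$, we get $\nu_k(E)\ge(1-\delta/2)\Pr_e(E)$. The probability that some marked history lies in $E$ is at least $\nu_k(E)$. ∎

**Proposition 6.** On instances with transition laws in $\mathcal Q$, one can guarantee $\Pr(f(\sigma)\ge t)\ge\Pr_e(f\ge t)-\delta$, for all $\alpha$-credible $e$ and all $t$, at cost

$$O\Big(\frac{\ln(k/\delta)}{\varepsilon^3\alpha}\Big)\sum_{h<k}w_h\Big(\frac\alpha{1+\varepsilon}\Big).$$

*Proof.* Run Decode-and-Merge, but return an ordinary run of the policy if a bound of Proposition 4 is about to be exceeded. This happens with probability at most $\delta/2$. Apply Proposition 5 to $E=\{f\ge t\}$, and note that $L=O(\varepsilon^{-3}\ln(k/\delta))$. ∎

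Taking $\delta=1/4$ completes the proof of Theorem 1. Knowledge of $\mathcal Q$ is used only to turn a high-probability cost bound into a worst-case one.

### 2.3 Learning the Decoder

Some simulators do not provide $p(s'|z)$. When the quality depends only on the last pair, which is the default in SXp, supervised learning can replace it.

For each nonempty group $\Gamma$, use separate draws to train a classifier $c_\Gamma:S\to\Gamma$ that predicts a uniformly chosen parent from its next state. Keep a candidate if the classifier names its true parent, and join it to that parent only.

**Proposition 7.** Suppose that $f$ depends only on $z_k$. Suppose also that, given the past, the expected accuracy of each $c_\Gamma$ is within $\xi/|\Gamma|$ of the best possible accuracy. Then this variant satisfies the size and draw bounds of Proposition 4, excluding training, and for all $\alpha$-credible $e$ and all $t$,

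$$\Pr(f(\sigma)\ge t)\ge\Pr\nolimits_e(f\ge t)-\delta/2-kL\lambda\xi .$$

*Proof.* Given the classifier, (F1) holds with $g_\Gamma(s)$ replaced by $p(s|c_\Gamma(s))\le g_\Gamma(s)$. This gives the size and draw bounds. The integrals of these two functions are $|\Gamma|$ times the classifier's accuracy and $|\Gamma|$ times the best accuracy.

We can therefore obtain the exact process of (F1) by adding to the learnt one an independent Poisson process with at most $\lambda\xi$ points in expectation. There are at most $kL$ groups in all. The two algorithms can thus be coupled to have the same levels with probability at least $1-kL\lambda\xi$. In both, every vertex of $Z_k$ ends a path from $Z_0$, so Proposition 5 gives the claim. ∎

## 3 CONSEQUENCES

### 3.1 Long Scenarios

Let $\omega=\lim_{x\to\infty}M(x)/x$. This is the decoding probability that remains achievable with arbitrarily many messages.

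**Proposition 8.** For every $\mathcal Q$ and every $\alpha\in(0,1)$,

$$\lim_{k\to\infty}C_k(\mathcal Q,\alpha)^{1/k}=\max\{1,\ \omega/\alpha\}.$$

If $\alpha>\omega$, there is an $\alpha$-explainer running in time $O(k\log k)$, with a constant depending on $\mathcal Q$ and $\alpha$.

*Proof.* Fix $\beta\in(0,1]$. The ratio $w_{h+1}(\beta)/w_h(\beta)$ is always at least $\omega/\beta$ and at least 1. If the widths are bounded, it tends to 1, so $\omega\le\beta$. If they are unbounded, it tends to $\omega/\beta$, so $\omega\ge\beta$. In both cases $w_k(\beta)^{1/k}\to\max\{1,\omega/\beta\}$. Apply Theorem 1(b,c) and let $\varepsilon\to0$.

If $\alpha>\omega$, choose $\varepsilon$ with $\beta=\alpha/(1+\varepsilon)>\omega$, and then $x\ge1$ with $M(x)\le\beta x$. By induction $w_h(\beta)\le x$ for all $h$. Propositions 4 and 6 give the time bound. ∎

For example, suppose that at each step the environment restarts from a fixed law with probability $1-\gamma$, and otherwise follows an arbitrary law on $\mathbb N$. Then $M(n)=\gamma n+1-\gamma$ for $n\ge1$, so the threshold is $\alpha=\gamma$.

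### 3.2 Many Components

Consider $n$ components, such as drones or sensors, subject to independent noise. Let $\mathcal Q$ be a finite family of laws on a finite set, and let $\mathcal Q^n$ consist of the products of $n$ of its members. The law chosen for each component may depend arbitrarily on the joint state and action.

Let $\kappa$ be the Shannon capacity, in nats, of the channel whose rows are the members of $\mathcal Q$, and let $M_n$ be the coding function of $\mathcal Q^n$. The coding theorem (Shannon, 1948) and its strong converse (Wolfowitz, 1957) state that, for each $\xi>0$, as $n\to\infty$,

$$\frac{M_n(e^{n(\kappa-\xi)})}{e^{n(\kappa-\xi)}}\to1,\qquad\frac{M_n(e^{n(\kappa+\xi)})}{e^{n(\kappa+\xi)}}\to0 .$$

**Proposition 9.** Fix $\alpha\in(0,1)$, and let $k=k(n)\ge2$ satisfy $\ln k=o(n)$. Then

$$\ln C_k(\mathcal Q^n,\alpha)=\min\{k\ln(1/\alpha),\ n\kappa\}+o(n).$$

*Proof.* Fix $\beta,\xi\in(0,1)$ and let $n$ be large. By the first limit, the widths $w_h(\beta)$ grow by a factor at least $(1-\xi)/\beta$ per step until they exceed $e^{n(\kappa-\xi)}$. By the second, $M_n(x)\le\beta x$ at $x=e^{n(\kappa+\xi)}$, so they never exceed this $x$. Hence

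$$\min\Big\{\Big(\frac{1-\xi}\beta\Big)^k,\ e^{n(\kappa-\xi)}\Big\}\le w_k(\beta)\le\min\{\beta^{-k},\ e^{n(\kappa+\xi)}\}.$$

Apply Theorem 1(b,c), whose other factors are $e^{o(n)}$ for fixed $\varepsilon$. Then let $\varepsilon,\xi\to0$. This is legitimate because $\min\{ya,\kappa\}$ is continuous in $(a,\kappa)$ at $a=\ln(1/\alpha)>0$, uniformly in $y=k/n$. ∎

Up to length $n\kappa/\ln(1/\alpha)$, no explainer improves on the exponent of independent runs. Beyond that length the exponent stops growing. If each component is a bit flipped with probability $0.4$, there are $2^n$ states, but long scenarios cost about $2^{0.03n}$.

### 3.3 Low-Rank Environments

**Proposition 10.** If the transition laws span a space of dimension $d$, the guarantee of Proposition 6 is achieved at cost $O(d\alpha^{-2}k\ln(k/\delta))$.

*Proof.* We use the barycentric spanner argument of (Awerbuch and Kleinberg, 2008). Among any $q_1,\dots,q_n$, choose a basis of their span with maximum absolute determinant. By Cramer's rule, each $q_i$ has coefficients in $[-1,1]$ in this basis. So $\max_iq_i$ is at most the sum of the basis densities, and $M(n)\le d$. Take $\varepsilon=1$ and use $w_h(\alpha/2)\le2d/\alpha$. ∎

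No factorization of the transitions needs to be known or learnt.

### 3.4 Other Search Methods

Competing with credible environments also means competing with every method that builds its scenario by simulation, whatever heuristic guides it.

**Proposition 11.** Consider any method that makes at most $N$ adaptive draws and returns a scenario each of whose steps is one of these draws. It may have complete knowledge of the instance. With probability at least $1-2\delta$, Decode-and-Merge with $\alpha=\delta/N$ returns a scenario of at least the same quality.

*Proof.* Set $V_k=0$ and, with $\sup\emptyset=-\infty$,

$$V_h(z)=\sup\big\{t\in\mathbb R:\ P_h\big(\{z':r_h(z,z')+V_{h+1}(z')\ge t\}\,\big|\,z\big)\ge\alpha\big\}.$$

Under $P_h(\cdot|z)$, the event $r_h+V_{h+1}\ge V_h(z)$ has probability at least $\alpha$, and the event $r_h+V_{h+1}>V_h(z)$ has probability at most $\alpha$.

Conditioning on the first event at every step defines an $\alpha$-credible environment with $f\ge V_0(z_0)$ almost surely. By Proposition 5, Decode-and-Merge attains this quality with probability at least $1-\delta/2$. With probability at least $1-N\alpha=1-\delta$, none of the other method's draws falls in the second event. Its quality is then at most $V_0(z_0)$. ∎

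## 4 RELATED WORK

The three scenarios, the restriction to credible steps and the view of the environment as an agent come from (Saulières et al., 2023). That paper bounds the cost of training and using the environment's policy, but not the quality of the resulting scenario. SPOT explains a policy through a sampled lookahead tree, with guarantees on identifying the most probable action (Gozlan and Goldman, 2026). Adaptive stress testing also searches for failures by RL (Lee et al., 2020). The constraint in Definition 1 is the one underlying iterated conditional value-at-risk (Du et al., 2023).

Branching populations are standard in rare-event search (Aldous and Vazirani, 1994; Cérou and Guyader, 2007). Those methods favor particles that show progress towards a target, whereas Decode-and-Merge uses no measure of progress.

The closest guarantees concern the agent's expected return. Sparse sampling is independent of the number of states but exponential in the horizon (Kearns et al., 2002). Random meshes share successors by evaluating transition densities, as we do, under boundedness and regularity assumptions (Rust, 1997; Belomestny et al., 2024). Mhammedi *et al.* obtain polynomial sample bounds with resets, assuming coverability and a realizable class of value functions (Mhammedi et al., 2024). Krishnamurthy *et al.* show that small finite models exist under pushforward coverability (Krishnamurthy et al., 2025). That condition corresponds to bounded $M$, and hence to $\omega=0$. Theorem 1 allows any $M$, assumes no value function class, and gives a matching lower bound for each family. To our knowledge, no such characterization was previously known for scenario or failure search.

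Several ingredients are borrowed. Assigning each sample to a single source appears in union counting (Karp et al., 1989) and in the maximum heuristic of importance sampling (Veach and Guibas, 1995). Coupling distributions through a common Poisson process is used in (Li and El Gamal, 2018). Classifiers that predict where a state came from are used to prune paths in (Efroni et al., 2022).

The ratio $M(n)/n$ is the usual one-shot success probability of a channel (Barman and Fawzi, 2018). The related fragmentation number governs online learning under distributional constraints (Blanchard et al., 2026). The capacity of the channel from actions to states is known as empowerment (Klyubin et al., 2005), and Proposition 9 gives it a meaning in terms of simulation cost.

## 5 DISCUSSION

Proposition 5 makes a negative result informative. If some credible environment can force a failure, the graph contains a failing scenario with probability at least $1-\delta/2$. This holds on every instance, since the family of laws affects only the running time. The absence of a failure from the graph is therefore a statistical test with a known error rate.

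The results also show that a guaranteed explanation can cost far more than a good decision. In the restart example of Section 3.1, take bounded state-action rewards and $\gamma<1$. Restarts add the same amount to the value of every action, so the agent effectively faces a discounted problem. Sparse sampling then chooses a near-optimal action at a cost independent of $k$. Yet explanation at any level $\alpha<\gamma$ costs $(\gamma/\alpha)^{k+o(k)}$.

There are limitations. The lower bounds hold for each family $\mathcal Q$, but for the worst policy and quality function. They use step-dependent policies with many actions and treat the quality as a black box, so a particular structured instance may be much easier. The matching bounds concern simulation cost, while the running time of Decode-and-Merge is quadratic in the widths. At $\alpha=\omega$, Proposition 8 shows only that the cost is subexponential. Finally, we have not tested the algorithm experimentally or optimized its constants.

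## 6 CONCLUSION

We have characterized the cost of finding a scenario as extreme as those of any credible environment. It is obtained by iterating $x\mapsto M(x)/\alpha$, where $M$ is the coding function of the transition laws. Good codes yield policies that are hard to explain, and maximum-likelihood decoding yields an explainer that matches the resulting bound.

Two questions remain open. One is whether the running time can be made nearly linear in the widths. The other is what replaces $M$ when policies are restricted, for instance to Lipschitz maps, and so cannot implement arbitrary decoders.
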